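# Penalty methods for pseudomonotone generalized variational inequalities with weakly convergent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a generalized variational inequality (GVI) in a reflexive Banach space whose cost mapping and constraints are given only through weakly convergent approximations. Su and Zhao proved convergence of the penalty method for such constraints under a compactness assumption on the cost mappings. We remove this assumption by regularizing the penalty function in a compact seminorm. The resulting method converges if the approximate and limit mappings are pseudomonotone in the sense of Brézis, the limit mapping is bounded, the unpenalized problems are stable, and one uniform coercivity condition holds. The penalty functions need not be convex or semicontinuous. Convergence is obtained through three successive limits, and it holds in norm under an additional condition of type $(S)_+$. The number three is optimal: for every bounded coercive mapping on an infinite dimensional reflexive space, with a suitable right-hand side, no method with two limits converges for all weakly Mosco convergent constraints.

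*Keywords:* Generalized variational inequality, penalty method, regularization, weak Mosco convergence, pseudomonotone mapping.

*2020 MSC:* 47J20, 49J40, 49J45.

## 1. Introduction

Variational inequalities provide a common framework for constrained problems in optimization, mechanics and economics. Their data are seldom known exactly. It is therefore natural to ask how weakly approximate data may converge if the solutions of the limit problem are still to be recovered.

Let $E$ be a real reflexive Banach space, let $X,V\subseteq E$ be closed and convex, put $D=X\cap V$, and let $G:X\to2^{E^*}$. We consider the following GVI: find $x^*\in D$ and $g^*\in G(x^*)$ such that
$$\langle g^*,v-x^*\rangle\ge0\qquad\forall v\in D.\tag{1.1}$$
Its solution set is denoted by $S$. Only approximations $X_k$ of $X$ and $G_k$ of $G$ are available, together with approximate penalty functions $P_k$ for $V$.

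Konnov [11, 12] showed that in finite dimensions the penalty method converges for such data under coercivity conditions. It needs neither monotonicity nor a concordance rule between the penalty parameter and the accuracy of the data. He treated equilibrium problems in Banach spaces in [13]. For approximate data in infinite dimensions there are two lines of work.

- The first starts with Mosco [16]. It admits noncompact mappings, but feasible points must be approximated *in norm*. See [7] for penalization with set-valued pseudomonotone mappings, [3] for related regularization results, and [15] for a survey.
- The second is that of Su and Zhao [18]. They require only *weak* approximation of feasible points, but impose a compactness condition on $G_k$. Their assumptions cannot hold when $X_k=E$ is infinite dimensional (Remark 3.2).

The two lines cannot simply be merged. For the Laplacian with weakly convergent constraints, the approximate solutions may converge to the solution of a different problem, which contains the "strange term" of Cioranescu and Murat [6].

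The purpose of this paper is to treat weakly convergent constraints and noncompact mappings together. The main result is Theorem 4.2. It proves convergence of a regularized penalty method for pseudomonotone $G_k$ and bounded pseudomonotone $G$, assuming stability of the unpenalized problems and only one of the four coercivity conditions of [18]. The mappings may converge merely in the sense of homogenization, and the $P_k$ need not be convex, semicontinuous, or zero anywhere. We know of no earlier convergence theorem for such data.

Unlike [18], this theorem needs concordance, since three limits are taken in a prescribed order. Theorem 3.4 shows that this is unavoidable for every bounded coercive mapping in infinite dimensions, with a suitable right-hand side. Two limits do not suffice in general, and one does not suffice even for uniformly bounded constraints. In separable spaces, for pseudomonotone mappings, our method attains both bounds (Corollary 4.6). For completeness, Theorem 3.1 records that in the compact setting of [18] the concordance-free convergence holds under fewer assumptions.

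Moreau–Yosida envelopes in a weaker norm and diagonal choices of parameters are classical tools of variational convergence; see [1] and also [15, Section 4]. The idea of counting limits, and the test problem on zero-one matrices used in Theorem 3.4, come from the theory of the solvability complexity index [2].

## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and norm convergence, and $B_r$ for the closed ball of radius $r$ about the origin. Every condition of the form "if $x^k\dots$, then $\dots$" is required along all subsequences of indices. The proofs in [18] use their conditions in the same way.

**Definition 2.1.** Sets $C_k\subseteq E$ are *weakly Mosco convergent* to $C$ if

(i) $x^k\in C_k$ and $x^k\rightharpoonup x$ imply $x\in C$;

(ii) each $x\in C$ is the weak limit of a sequence $x^k\in C_k$.

Ordinary Mosco convergence requires norm convergence in (ii).

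**Definition 2.2.** Let $C\subseteq E$ be closed and convex, let $G:C\to2^{E^*}$ have nonempty values, and put $\Psi(x,v)=\sup_{g\in G(x)}\langle g,v-x\rangle$. Consider sequences in $C$ satisfying
$$x^n\rightharpoonup x,\qquad g^n\in G(x^n),\qquad\limsup_n\langle g^n,x^n-x\rangle\le0.\tag{2.1}$$
The mapping $G$ is called

(a) *bounded*, if it maps bounded sets to bounded sets;

(b) *pseudomonotone*, if its values are convex and weakly compact and, for each $v\in C$, the function $\Psi(\cdot,v)$ is upper semicontinuous on every polytope in $C$ and (2.1) implies $\limsup_n\langle g^n,v-x^n\rangle\le\Psi(x,v)$;

(c) *of class $(S)_+$*, if (2.1) implies $x^n\to x$;

(d) *coercive*, if $\inf_{g\in G(x)}\langle g,x\rangle/\|x\|\to+\infty$ as $\|x\|\to\infty$.

Class (b) contains the pseudomonotone mappings of Brézis and Browder–Hess [5]. It also contains the mappings $G_k$ of [18], which are norm upper semicontinuous with compact convex values and have quasiconcave $\Psi(\cdot,v)$. Indeed, the upper level sets of $\Psi(\cdot,v)$ are then closed and convex, so this function is weakly upper semicontinuous.

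We use three classical facts.

**Proposition 2.3.**

(a) (Fan [9].) *Let $C$ be a nonempty polytope. If $\Phi:C\times C\to\mathbb R$ is upper semicontinuous in the first variable, convex in the second, and zero on the diagonal, then $\Phi(x,\cdot)\ge0$ for some $x\in C$.*

(b) (Minimax theorem [8].) *Let $T\subseteq E^*$ be nonempty, convex and weakly compact, let $f$ be a real convex function on a convex set $C\subseteq E$, and let $x\in C$. If for each $v\in C$ some $g\in T$ satisfies $\langle g,v-x\rangle+f(v)-f(x)\ge0$, then one $g\in T$ satisfies this for all $v\in C$.*

(c) (Eberlein–Šmulian, Day; see [14, Section 2.8].) *Each point in the weak closure of a bounded set $W\subseteq E$ is the weak limit of a sequence in $W$.*

In the next two statements $C$ is closed and convex, $G$ is pseudomonotone on $C$, and $f:C\to\mathbb R$ is convex and lower semicontinuous. They concern the inequality
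$$\langle g,u-x\rangle+f(u)-f(x)\ge0.\tag{2.2}$$
The arguments are standard [4, 5], and we include them to match Definition 2.2.

**Lemma 2.4.** *Let $\bar x,v\in C$, with $\bar x$ in the weak closure of a bounded set $W\subseteq C$. Suppose that for each $x\in W$ some $g\in G(x)$ satisfies (2.2) for both $u=\bar x$ and $u=v$. Then $\Psi(\bar x,v)+f(v)-f(\bar x)\ge0$. If $G$ is of class $(S)_+$, then $\bar x$ lies in the norm closure of $W$.*

*Proof.* Take $x^n\in W$ with $x^n\rightharpoonup\bar x$, and the corresponding $g^n$. Since $\liminf f(x^n)\ge f(\bar x)$, the choice $u=\bar x$ gives (2.1). This proves the last assertion. The choice $u=v$ now gives
$$\Psi(\bar x,v)\ge\limsup_n\langle g^n,v-x^n\rangle\ge f(\bar x)-f(v).\qquad\square$$

**Proposition 2.5.** *Suppose that $w\in C$ and $R>0$ satisfy*
$$\langle g,w-x\rangle+f(w)-f(x)<0\quad\text{whenever }x\in C,\ \|x\|\ge R,\ g\in G(x).$$
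*Then there are $x\in C$ and $g\in G(x)$ satisfying (2.2) for all $u\in C$, and every such $x$ has $\|x\|<R$.*

*Proof.* The bound is immediate, and the hypothesis forces $\|w\|<R$. For a nonempty finite set $T\subseteq C\cap B_R$, let $W_T$ consist of those $x\in C\cap B_R$ for which some $g\in G(x)$ satisfies (2.2) for all $u\in T$. Proposition 2.3(a) and (b), applied on the convex hull of $T$, show that $W_T\ne\emptyset$.

The weak closures of the sets $W_T$ have the finite intersection property, so they have a common point $\bar x$. Lemma 2.4 with $W=W_{\{\bar x,v\}}$, followed by Proposition 2.3(b), gives $g\in G(\bar x)$ satisfying (2.2) at $\bar x$ for all $u\in C\cap B_R$. Taking $u=w$ yields $\|\bar x\|<R$. Thus $\bar x$ is a local, hence global, minimizer of the convex function $\langle g,\cdot\rangle+f$ on $C$. □

## 3. Penalty method

In this section we examine the ordinary penalty method and its limitations. From now on the sets $X_k\subseteq E$ are nonempty, closed and convex, and $G_k:X_k\to2^{E^*}$. The following assumptions are taken from [18].

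(A₁) $\{X_k\}$ is weakly Mosco convergent to $X$.

(A₂) If $x^k,y^k\in X_k$, $x^k\rightharpoonup\bar x$, $y^k\rightharpoonup\bar y$ and $g^k\in G_k(x^k)$, then along a subsequence $g^k\rightharpoonup\bar g\in G(\bar x)$ and $\limsup\langle g^k,y^k-x^k\rangle\le\langle\bar g,\bar y-\bar x\rangle$.

(B₁) Each $P_k:X_k\to[0,\infty)$ is convex and lower semicontinuous.

(B₂) If $v^k\in X_k$, $v^k\rightharpoonup v$ and $P_k(v^k)\to0$, then $v\in V$.

(B₃) Each $v\in D$ is the weak limit of points $v^k\in X_k$ with $P_k(v^k)=0$.

In place of the remaining assumptions of [18] we use the following two.

(P) Each $G_k$ is pseudomonotone on $X_k$.

(C) There are $v_0\in D$, points $v_0^k\in X_k$ with $v_0^k\rightharpoonup v_0$, and $\theta,R>0$ such that, for all large $k$,
$$\langle g,x-v_0^k\rangle\ge\theta\quad\text{whenever }x\in X_k,\ \|x\|\ge R,\ g\in G_k(x).$$

Note that (P) and (C) force $\|v_0^k\|<R$ for large $k$, so $v_0\in B_R$. For $\tau_k>0$, the penalized problem is to find $x^k\in X_k$ and $g^k\in G_k(x^k)$ with
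$$\langle g^k,v-x^k\rangle+\tau_k[P_k(v)-P_k(x^k)]\ge0\qquad\forall v\in X_k.\tag{3.1}$$

**Theorem 3.1.** *Assume* (A₁), (A₂), (B₁)–(B₃), (P), *and* (C) *with $P_k(v_0^k)=0$. Let $\tau_k\to+\infty$. Then:*

(i) *for all large $k$, GVI (3.1) is solvable and its solutions lie in $B_R$;*

(ii) *every weak limit point of a sequence of such solutions solves GVI (1.1).*

*Proof.* Assertion (i) is Proposition 2.5 with $f=\tau_kP_k$ and $w=v_0^k$.

For (ii) we follow [18]. Let $x^k\rightharpoonup\bar x$ along a subsequence. Then $\bar x\in X$, and by (A₂) we may assume that $g^k\rightharpoonup\bar g\in G(\bar x)$. The right side of $\tau_kP_k(x^k)\le\langle g^k,v_0^k-x^k\rangle$ is bounded, so $P_k(x^k)\to0$ and $\bar x\in D$. For $v\in D$ and $v^k$ as in (B₃), inequality (3.1) gives $\langle g^k,v^k-x^k\rangle\ge0$. By (A₂), $\langle\bar g,v-\bar x\rangle\ge0$. □

*Remark 3.2.* Condition (C₃) of [18] provides $v_0\in D$ and $\theta>0$ such that $\liminf\langle g^k,v^k-x^k\rangle\le-2\theta$ whenever $v^k,x^k\in X_k$, $v^k\rightharpoonup v_0$, $\|x^k\|\to\infty$ and $g^k\in G_k(x^k)$. Arguing by contradiction, it implies (C) with $v_0^k$ taken from (B₃). Hence the quasiconcavity assumption of [18, Theorem 3.1] can be weakened to (P), and its other three coercivity conditions are not needed for convergence.

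The serious restriction is (A₂). Let $X_k=E$ be infinite dimensional, take unit vectors $u^k\rightharpoonup0$, and set $x^k=v_0^k+\rho u^k$ and $y^k=x^k+\rho u^k$, where $\rho=R+\sup_k\|v_0^k\|$. Both sequences converge weakly to $v_0$, while (C) gives $\langle g^k,y^k-x^k\rangle\ge\theta$ for large $k$. So (A₂) and (C) are incompatible in this case.

We now show that without (A₂) no method has a convergence theorem of the above form. Let $\mathcal V$ be the class of sequences of closed convex sets $V_k\ni0$ that are weakly Mosco convergent to a closed convex set $V$. Let $\mathcal V_b$ consist of the uniformly bounded sequences in $\mathcal V$. Fix a mapping $G$ on $X=E$, and put
$$d_\varphi(z,S)=\inf_{x\in S}|\langle\varphi,z-x\rangle|\qquad(\varphi\in E^*),$$
with $\inf\emptyset=+\infty$.

**Definition 3.3.** A *method of height $n$* is a family of maps $z^{m_1,\dots,m_{n-1},k}(V_1,\dots,V_k)\in E$, indexed by positive integers. It *converges* on a class of sequences if, for each sequence in the class and each $\varphi\in E^*$,
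$$\limsup_{m_1\to\infty}\cdots\limsup_{m_{n-1}\to\infty}\ \limsup_{k\to\infty}\ d_\varphi(z^{m_1,\dots,m_{n-1},k},S)=0.$$

The maps are arbitrary and may use complete knowledge of $G$. For example, a penalty method whose parameters are prescribed, or are chosen from the data seen so far, has height one.

**Theorem 3.4.** *Let $E$ be infinite dimensional and let $A:E\to2^{E^*}$ be bounded and coercive. There is $h\in E^*$ such that, for $G=A-h$:*

(i) *no method of height one converges on $\mathcal V_b$;*

(ii) *no method of height two converges on $\mathcal V$.*

*Proof.* The space $E$ contains a normalized basic sequence [14, Section 4.1]. Label its terms $e$ and $e_{i,n}$ ($i\ge1$, $n\ge0$), and let $E_0$ be their closed span. Extend the coordinate functionals to $e^*,e_{i,n}^*\in E^*$, with norms bounded by some $c$. The basic sequence is weakly null, since each of its weak limit points lies in $E_0$ and has zero coordinates.

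Choose successively $R_0>0$, $\Lambda>1$ and $R_1>0$ such that, for $g\in A(x)$,
$$\langle g,x\rangle>1\ \text{ if }\|x\|>R_0,\qquad\|g\|<\Lambda\ \text{ if }\|x\|\le R_0,\qquad\langle g,x\rangle>\Lambda\ \text{ if }\|x\|>R_1.$$
Put $h=\Lambda e^*$ and $M=2c\Lambda R_1$.

*Step 1: the constraints.* Let $I=\{1\}$ for (i) and $I=\mathbb N$ for (ii). For a matrix $a\in\{0,1\}^{I\times\mathbb N}$ put
$$n_i(k)=\sum_{j\le k}a(i,j),\qquad w_{i,k}=e+2^iMe_{i,n_i(k)},\qquad V_k=\operatorname{conv}\big(\{0\}\cup\{w_{i,k}:i\in I,\ i\le k\}\big).$$
Let $J\subseteq I$ be the set of rows with finitely many ones, and let $n_i$ be the number of ones in row $i\in J$. Define
$$s(v)=\langle e^*,v\rangle,\qquad\lambda_i(v)=\frac{\langle e^*_{i,n_i},v\rangle}{2^iM}\quad(i\in J),\qquad\sigma(v)=\sum_{i\in J}\lambda_i(v).$$
Then $|\sigma(v)|\le c\|v\|/M$. Let $V$ consist of those $v\in E_0$ whose coordinates vanish outside $\{e\}\cup\{e_{i,n_i}:i\in J\}$, for which all $\lambda_i(v)\ge0$, and for which
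$$\sigma(v)=s(v)\le1\ \text{ if }J=I,\qquad\sigma(v)\le s(v)\le1\ \text{ if }J\ne I.$$
This set is closed and convex. We claim that it is the weak Mosco limit of $\{V_k\}$.

Let $v^k=\sum_i\lambda_i^kw_{i,k}\in V_k$, with $\lambda_i^k=0$ for $i>k$, and suppose that $v^k\rightharpoonup v$ along a subsequence. Then $v\in E_0$. Each coordinate required to vanish on $V$ vanishes on $v^k$ for large $k$, and $\lambda_i^k\to\lambda_i(v)$ for $i\in J$. Since $0\le\lambda_i^k\le c\|v^k\|/(2^iM)$, dominated convergence gives $\sum_{i\in J}\lambda_i^k\to\sigma(v)$. Also $1\ge\sum_{i\in I}\lambda_i^k=s(v^k)\to s(v)$. Hence $v\in V$.

Conversely, let $v\in V$. The partial sums of the basis expansion of $v-s(v)e$ determine finite sets $J_N$ increasing to $J$, with $J_0=\emptyset$, such that
$$p_N:=\sum_{i\in J_N}\lambda_i(v)\,(e+2^iMe_{i,n_i})\to v-(s(v)-\sigma(v))e.$$
Let $N(k)\to\infty$ so slowly that $i\le k$ and $n_i(k)=n_i$ for all $i\in J_{N(k)}$. If $J=I$, take $v^k=p_{N(k)}$. Otherwise fix $j\in I\setminus J$ and take $v^k=p_{N(k)}+(s(v)-\sigma(v))w_{j,k}$ for $k\ge j$, noting that $w_{j,k}\rightharpoonup e$. In both cases $v^k\in V_k$ and $v^k\rightharpoonup v$. Thus $\{V_k\}\in\mathcal V$, and $\{V_k\}\in\mathcal V_b$ if $I=\{1\}$.

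*Step 2: the solutions.* Let $x\in S$, so that some $g\in A(x)$ satisfies $\langle g-h,v-x\rangle\ge0$ for all $v\in V$. Taking $v=0$ gives $\langle g,x\rangle\le\Lambda s(x)\le\Lambda$, whence $\|x\|\le R_1$. If $J=I$, it follows that $s(x)=\sigma(x)\le cR_1/M=1/(2\Lambda)$.

Suppose that $J\ne I$ and $s(x)\le1/\Lambda$. Then $\langle g,x\rangle\le1$, so $\|x\|\le R_0$ and $\|g\|<\Lambda$. But $v=x+(1-s(x))e$ belongs to $V$ and gives $\langle g,e\rangle\ge\Lambda$, a contradiction. Therefore every $x\in S$ satisfies
$$s(x)\le\frac1{2\Lambda}\ \text{ if }J=I,\qquad s(x)>\frac1\Lambda\ \text{ if }J\ne I.\tag{3.2}$$

*Step 3: counting limits.* Let $Z$ be the set of matrices with $J\ne I$, in the Cantor space $\{0,1\}^{I\times\mathbb N}$. Given a method, let $U_k$, respectively $U_{m,k}$, be the set of matrices for which its output $z^k$, respectively $z^{m,k}$, satisfies $s(z)>3/(4\Lambda)$. These sets are clopen, because $V_1,\dots,V_k$ depend on finitely many entries.

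In case (i), convergence and (3.2) would give $Z=\bigcup_j\bigcap_{k\ge j}U_k$, an $F_\sigma$ set. Here $Z$ has a countable dense complement. So $Z$ and its complement would be disjoint dense $G_\delta$ sets, contrary to Baire's theorem.

In case (ii), convergence and (3.2) would give
$$Z=\bigcap_l\ \bigcup_{m\ge l}\ \bigcup_j\ \bigcap_{k\ge j}U_{m,k}.$$
The complement of $Z$ would then be a $G_{\delta\sigma}$ set. But this complement, the set of matrices all of whose rows are eventually zero, is $\mathbf\Pi^0_3$-complete and hence is not $G_{\delta\sigma}$ [10, Section 23.A]. □

*Remark 3.5.* These data can be written as $X_k=E$, $G_k=G$ and $P_k=\operatorname{dist}(\cdot,V_k)$. If $A$ is the identity of a Hilbert space, they satisfy every assumption of Theorem 3.1 except (A₂).

## 4. Regularized penalty method

We now construct a method that does not need (A₂). We keep (P) and (C), and replace the other assumptions by the following.

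(A₁′) $G$ is bounded and pseudomonotone on $X$.

(A₂′) Let $x^k\in X_k$, $g^k\in G_k(x^k)$ and $h^k\in E^*$ satisfy $\langle g^k-h^k,v-x^k\rangle\ge0$ for all $v\in X_k$. If $x^k\rightharpoonup x$ and $h^k\to h$, then $x\in X$, and some $g\in G(x)$ satisfies $\langle g-h,v-x\rangle\ge0$ for all $v\in X$.

(B₁′) The functions $P_k:E\to[0,+\infty]$ are such that $v^k\rightharpoonup v$ and $P_k(v^k)\to0$ imply $v\in V$.

(B₂′) Each $v\in D$ is the weak limit of points $v^k\in E$ with $P_k(v^k)\to0$.

Condition (A₂′) concerns only the unpenalized problems and does not involve $P_k$. For norm convergence we shall add one more condition.

(N) $G$ is of class $(S)_+$, and the hypotheses of (A₂′) also imply $x^k\to x$.

Let $D_r$ be the set of $v\in D$ for which the sequence in (B₂′) can be chosen in $B_r$ for all large $k$. The sets $D_r$ increase with $r$, and their union is $D$. We consider only radii $r$ with $v_0\in D_r$.

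The second parameter $\alpha$ runs through a directed set. To each $\alpha$ we attach a number $\tau_\alpha>0$ and a compact linear operator $K_\alpha$ from $E$ to a Hilbert space. We write $|z|_\alpha=\|K_\alpha z\|$ and $(z,w)_\alpha=(K_\alpha z,K_\alpha w)$, and require the following.

(K) $\tau_\alpha\to+\infty$, and for all $\varphi\in E^*$ and $\eta>0$ there is $\gamma>0$ such that, for all sufficiently large $\alpha$,
$$|\langle\varphi,z\rangle|\le\eta\|z\|+\gamma|z|_\alpha\qquad\forall z\in E.$$

Such a family always exists. Take $\alpha=(\tau,\Phi)$ with $\tau>0$ and $\Phi\subset E^*$ finite, ordered by size and inclusion, and put $\tau_\alpha=\tau$ and $K_\alpha z=(\langle\varphi,z\rangle)_{\varphi\in\Phi}$. If $E$ is separable, one can simply take $\alpha=\tau_\alpha\in(0,\infty)$ and one injective compact operator $K$. Then (K) holds because $K^*$ has dense range.

Let $\overline P_{k,r}$ be the supremum of the continuous affine functions that do not exceed $P_k$ on $B_r$. It is convex and lower semicontinuous, and $0\le\overline P_{k,r}\le P_k$ on $B_r$. Define the regularized penalty function
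$$Q_{k,\alpha,r}(x)=\min_{y\in B_r}\Big\{\overline P_{k,r}(y)+\tfrac12|x-y|_\alpha^2\Big\}.$$
The minimum is attained by weak compactness, and it is finite for large $k$ because $v_0\in D_r$. The function $Q_{k,\alpha,r}$ is then nonnegative, convex and bounded on bounded sets, hence continuous.

The auxiliary problem is to find $x\in X_k$ and $g\in G_k(x)$ such that
$$\langle g,v-x\rangle+\tau_\alpha[Q_{k,\alpha,r}(v)-Q_{k,\alpha,r}(x)]\ge0\qquad\forall v\in X_k.\tag{4.1}$$
We denote its solution set by $\Sigma(k,\alpha,r)$.

**Lemma 4.1.** *Assume* (B₁′). *Let $r>0$, $\varphi\in E^*$ and $b>\sup_{v\in V}\langle\varphi,v\rangle$. There is $\beta>0$ such that, for all large $k$,*
$$\overline P_{k,r}(y)\ge\beta(\langle\varphi,y\rangle-b)\qquad\forall y\in B_r.$$

*Proof.* There is $\varepsilon>0$ such that, for large $k$, we have $P_k\ge\varepsilon$ on $\{y\in B_r:\langle\varphi,y\rangle\ge b\}$. Otherwise weak compactness and (B₁′) would give a point of $V$ in this set. Choose $\beta>0$ with $\beta(\langle\varphi,\cdot\rangle-b)\le\varepsilon$ on $B_r$. This affine function is then a minorant of $P_k$ on $B_r$. □

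**Theorem 4.2.** *Assume* (A₁′), (A₂′), (B₁′), (B₂′), (P), (C) *and* (K). *Then $S\cap B_R$ is nonempty and weakly compact, and the following hold.*

(i) *For each $r$ with $v_0\in D_r$ and each $\alpha$, we have $\emptyset\ne\Sigma(k,\alpha,r)\subseteq B_R$ for all large $k$.*

(ii) *For every weakly open set $O\supseteq S\cap B_R$ there is $r_O$ such that*
$$\forall r\ge r_O\quad\exists\alpha_0\quad\forall\alpha\ge\alpha_0\quad\exists k_0\quad\forall k\ge k_0:\qquad\Sigma(k,\alpha,r)\subseteq O.$$
*If $D\cap B_{R+1}\subseteq D_{\bar r}$ for some $\bar r$, one can take $r_O=\bar r$ for every $O$.*

(iii) *If* (N) *holds, then* (ii) *is true for every norm open set $O\supseteq S\cap B_R$.*

(iv) *If $E$ is separable or* (N) *holds, there are parameters $\alpha_k,r_k$, depending on the data, with the following property. The sets $\Sigma(k,\alpha_k,r_k)$ are nonempty subsets of $B_R$ for large $k$, and all weak limit points of every sequence $x^k\in\Sigma(k,\alpha_k,r_k)$ solve GVI (1.1). Under* (N), *$\operatorname{dist}(x^k,S)\to0$ in norm.*

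*Proof. Step 1: solvability.* Fix $\alpha$ and $r$, and take $u^k\in B_r$ with $u^k\rightharpoonup v_0$ and $P_k(u^k)\to0$. Since $K_\alpha$ is compact,
$$Q_{k,\alpha,r}(v_0^k)\le P_k(u^k)+\tfrac12|v_0^k-u^k|_\alpha^2\to0.$$
Hence $\tau_\alpha Q_{k,\alpha,r}(v_0^k)<\theta$ for large $k$. By (C), Proposition 2.5 applies with $f=\tau_\alpha Q_{k,\alpha,r}$ and $w=v_0^k$. This proves (i).

*Step 2: the limit in $k$.* Let $L(\alpha,r)\subseteq B_R$ be the set of weak limits of points $x^k\in\Sigma(k,\alpha,r)$ along subsequences. Take such a subsequence $x^k\rightharpoonup x$, with corresponding $g^k$. Let $y^k$ attain the minimum in $Q_{k,\alpha,r}(x^k)$. We may assume that $y^k\rightharpoonup y\in B_r$.

For $v\in X_k$ and $0<t\le1$, using $y^k$ as a competitor gives
$$Q_{k,\alpha,r}(x^k+t(v-x^k))-Q_{k,\alpha,r}(x^k)\le t(x^k-y^k,v-x^k)_\alpha+\tfrac{t^2}2|v-x^k|_\alpha^2.$$
Insert this in (4.1), divide by $t$ and let $t\to0$. We obtain
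$$\langle g^k-h^k,v-x^k\rangle\ge0\quad\forall v\in X_k,\qquad\text{where }h^k=-\tau_\alpha K_\alpha^*K_\alpha(x^k-y^k).$$
By compactness, $h^k\to-\tau_\alpha K_\alpha^*K_\alpha(x-y)$ *in norm*. So (A₂′) shows that $x\in X$ and that some $g\in G(x)$ satisfies
$$\langle g,v-x\rangle\ge\tau_\alpha(x-y,x-v)_\alpha\qquad\forall v\in X.\tag{4.2}$$

Next, comparing $y^k$ with $y^k+t(w-y^k)$ and letting $t\to0$ gives
$$\overline P_{k,r}(y^k)+(x^k-y^k,w-y^k)_\alpha\le\overline P_{k,r}(w)\le P_k(w)\qquad\forall w\in B_r.$$
For $v\in D_r$, take $w=v^k$ with $v^k\rightharpoonup v$ and $P_k(v^k)\to0$. With $\pi=\limsup\overline P_{k,r}(y^k)\ge0$, this yields $\pi+(x-y,v-y)_\alpha\le0$. Since $(x-y,x-v)_\alpha=|x-y|_\alpha^2-(x-y,v-y)_\alpha$, inequality (4.2) gives
$$\langle g,v-x\rangle\ge\tau_\alpha\big(|x-y|_\alpha^2+\pi\big)\ge0\qquad\forall v\in D_r.\tag{4.3}$$
In particular, for $v=v_0$,
$$|x-y|_\alpha^2+\pi\le\frac{c_0}{\tau_\alpha},\qquad c_0=2R\sup\{\|g'\|:g'\in G(X\cap B_R)\}<\infty.\tag{4.4}$$

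*Step 3: the limit in $\alpha$.* Fix $r$. Let $x_\alpha\in L(\alpha,r)$ for $\alpha$ in a cofinal set, and let $\bar x$ be a weak cluster point of this net. We claim that $\bar x\in D\cap B_R$.

Clearly $\bar x\in X\cap B_R$. If $\bar x\notin V$, choose $\varphi$ and $b$ with $\sup_{v\in V}\langle\varphi,v\rangle<b<\langle\varphi,\bar x\rangle$. Let $y_\alpha$ and $\pi_\alpha$ correspond to $x_\alpha$ as in Step 2. Lemma 4.1 gives $\pi_\alpha\ge\beta(\langle\varphi,y_\alpha\rangle-b)$, with $\beta$ independent of $\alpha$. By (K) and (4.4), for each $\eta>0$ and all large $\alpha$,
$$\langle\varphi,x_\alpha\rangle=\langle\varphi,y_\alpha\rangle+\langle\varphi,x_\alpha-y_\alpha\rangle\le b+\frac{c_0}{\beta\tau_\alpha}+\eta(R+r)+\gamma\sqrt{c_0/\tau_\alpha}.$$
Thus $\langle\varphi,\bar x\rangle\le b+\eta(R+r)$ for every $\eta>0$, a contradiction.

*Step 4: the limit in $r$.* Let $O\supseteq S\cap B_R$ be weakly open, or norm open if (N) holds. Call $r$ *bad* if $L(\alpha,r)\not\subseteq O$ for a cofinal set of $\alpha$. We show that no nondecreasing sequence of bad radii $r_n$ satisfies
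$$D\cap B_{R+1}\subseteq\bigcup_nD_{r_n}.\tag{4.5}$$

Suppose that one does, and put
$$W_n=\bigcup_{m\ge n}\bigcup_\alpha\big(L(\alpha,r_m)\setminus O\big)\subseteq X\cap B_R.$$
By Step 3, the weak closure of each $W_n$ meets the weakly compact set $D\cap B_R$. These closures decrease, so they have a common point $\bar x\in D\cap B_R$.

Given $v\in D\cap B_{R+1}$, choose $n$ with $\bar x,v\in D_{r_n}$. By (4.3), Lemma 2.4 applies to $W_n$ with $C=X$ and $f=0$, and gives $\Psi(\bar x,v)\ge0$. For arbitrary $v\in D$, the point $\bar x+t(v-\bar x)$ lies in $D\cap B_{R+1}$ for small $t>0$, so again $\Psi(\bar x,v)\ge0$. By Proposition 2.3(b), $\bar x\in S\cap B_R\subseteq O$.

However, $W_n$ is disjoint from $O$, and $\bar x$ lies in its weak closure. Under (N), Lemma 2.4 places $\bar x$ in its norm closure for large $n$. In either case this contradicts the openness of $O$.

Every nondecreasing sequence $r_n\to\infty$ satisfies (4.5), so the bad radii form a bounded set. If $D\cap B_{R+1}\subseteq D_{\bar r}$, constant sequences show that no $r\ge\bar r$ is bad.

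*Step 5: conclusion.* If $r$ is not bad, then $L(\alpha,r)\subseteq O$ for all large $\alpha$. Fix such an $\alpha$, and suppose that $x^k\in\Sigma(k,\alpha,r)\setminus O$ for infinitely many $k$. A subsequence converges weakly to a point of $L(\alpha,r)\subseteq O$. Under (N), a further subsequence converges in norm, by Step 2. This is impossible, and (ii) and (iii) follow.

The set $S\cap B_R$ is nonempty, since otherwise (ii) with $O=\emptyset$ would contradict (i). It is weakly closed by Lemma 2.4 with $W=S\cap B_R$ and Proposition 2.3(b).

For (iv), let $\rho$ be the norm metric if (N) holds. Otherwise $E$ is separable, and we let $\rho$ be a metric for the weak topology of $B_R$. By (i)–(iii), for each $m$ there are $r^{(m)}$, $\alpha^{(m)}$ and $k^{(m)}$ such that
$$\emptyset\ne\Sigma(k,\alpha^{(m)},r^{(m)})\subseteq\{x\in B_R:\rho(x,S\cap B_R)<1/m\}\qquad\forall k\ge k^{(m)}.$$
Take $k^{(m)}$ strictly increasing, and set $(\alpha_k,r_k)=(\alpha^{(m)},r^{(m)})$ for $k^{(m)}\le k<k^{(m+1)}$. Then $\rho(x^k,S\cap B_R)\to0$, which proves (iv). □

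*Remark 4.3.* Conditions (B₂) and (B₃) imply (B₁′) and (B₂′), once $P_k$ is extended by $+\infty$ outside $X_k$. Condition (A₂′) holds in each of the following cases.

(a) (A₁) and (A₂) hold. To see this, pass to a subsequence with $g^k\rightharpoonup g\in G(x)$, and test with $v^k\in X_k$ such that $v^k\rightharpoonup v$.

(b) $X_k\to X$ in the ordinary Mosco sense, and $G_k$ and $G$ are restrictions of one bounded pseudomonotone mapping. Testing with points of $X_k$ that converge in norm to $x$ gives (2.1). Testing with points that converge in norm to $v$ then gives $\Psi(x,v)\ge\langle h,v-x\rangle$, and Proposition 2.3(b) applies. If the mapping is of class $(S)_+$, then (N) holds too.

(c) $X_k=X=E$, and the relations $x^k\rightharpoonup x$, $h^k\in G_k(x^k)$, $h^k\to h$ imply $h\in G(x)$. This includes the convergence of operators in homogenization [17].

Condition (A₁′) is not assumed in [18], although it follows from the assumptions there when $X_k=X$ and $G_k=G$. The general setting of [18, Theorem 3.1] is covered by Theorem 3.1 above.

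*Remark 4.4.* By Theorem 3.4, the parameters in (iv) cannot in general be chosen from the data seen so far. They become explicit when an error bound is known. In the setting of Theorem 4.2, let $X_k=X$, $G_k=G$ and $v_0^k=v_0$, and fix $r$ and an injective $K_\alpha=K$. Suppose that each $v\in D\cap B_{R+1}$ admits $v^k\in B_r$ with
$$P_k(v^k)+\|K(v^k-v)\|^2=O(\delta_k).$$
Then any $\tau_k\to\infty$ with $\tau_k\delta_k\to0$ may be used in (iv).

Indeed, writing $Q_k$ for the regularized penalty, we have $\tau_kQ_k(v)\to0$ for these $v$. Proposition 2.5 gives solvability and the bound $R$. Testing (4.1) with $v_0$ gives $Q_k(x^k)\to0$, so Lemma 4.1 places every weak limit point $\bar x$ in $D$. Testing with $\bar x$ gives (2.1), and testing with $v$ then gives $\Psi(\bar x,v)\ge0$. As in Step 4, $\bar x\in S$.

*Example 4.5.* Let $\Omega$ be a bounded domain, let $X_k=X=E=H_0^1(\Omega)$, and let $K$ be the embedding into $L^2(\Omega)$. Put
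$$G_k(u)=-\operatorname{div}(a(k\,\cdot)\nabla u)-f,$$
where $a$ is a bounded, periodic, uniformly elliptic matrix and $f\in H^{-1}(\Omega)$. Let $G$ be the homogenized mapping. Let $\{V_k\}\in\mathcal V$ be arbitrary, with $P_k=0$ on $V_k$ and $P_k=+\infty$ elsewhere. Theorem 4.2 applies with $v_0^k=v_0=0$, and recovers the solution of the homogenized inequality on $V$.

In particular, let $a$ be the identity and $V_k=H_0^1(\Omega_k)$, where $\Omega_k$ is perforated at the critical size of [6]. Then $V=E$, but the solutions on $V_k$ converge weakly to the solution of $-\Delta u+\mu u=f$ with some $\mu>0$. The solutions in Theorem 4.2(iv) converge in the norm of $H_0^1(\Omega)$ to the solution of $-\Delta u=f$, which is the solution of (1.1).

**Corollary 4.6.** *Let $E$ be separable and infinite dimensional, and let $A:E\to2^{E^*}$ be bounded, coercive and pseudomonotone. For every $h\in E^*$ and $G=A-h$, the regularized penalty method is a convergent method of height three on $\mathcal V$ and of height two on $\mathcal V_b$. For the functional $h$ of Theorem 3.4, both heights are the least possible.*

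*Proof.* Take $X_k=E$, $G_k=G$ and $v_0^k=v_0=0$. Let $P_k$ be $0$ on $V_k$ and $+\infty$ elsewhere, and fix an injective compact $K$. By coercivity and Remark 4.3(b), Theorem 4.2 applies.

Let $z^{r,m,k}$ be a solution of (4.1) with $\tau_\alpha=m$, or $0$ if there is none. Assertions (i) and (ii), with $O=\{z:d_\varphi(z,S)<\eta\}$, show that this method converges on $\mathcal V$.

On $\mathcal V_b$, the regularized penalty equals $\frac12\min_{y\in V_k}\|K(x-y)\|^2$ for every $r$ exceeding the common bound of the sets. Using this function eliminates the index $r$. Minimality follows from Theorem 3.4. □
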